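# A QUANTITATIVE STRICT-SADDLE THEOREM FOR MCR² WITHOUT RANK ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximal coding rate reduction (MCR²) is designed to place different classes in orthogonal subspaces. For unit-norm features, a nonorthogonal critical point is known to be a strict saddle if the features leave a direction unused or if the class ranks fit in the representation space. We remove both rank hypotheses, as well as the hypothesis that the point is critical. At every feasible point, the largest gain obtainable by rotating the classes independently is bounded by a linear function of the gradient norm and the positive curvature. The constants are explicit and polynomial in the dimension and sample count. They do not depend on the precision, the number or balance of the classes, or any spectral gap. The curvature coefficient is optimal up to a logarithmic factor. Consequently, approximate second-order critical points have nearly the least class overlap that their within-class geometry permits, and local ascent reaches such a point from any start in polynomially many steps.

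## 1 INTRODUCTION

An objective for representation learning is useful only if local optimisation can find the geometry that it rewards. MCR² rewards features that occupy a large volume overall and a small volume within each class. Given enough dimensions, its global maximisers have orthogonal classes (Yu et al., 2020), and its gradient iteration can be unrolled into a network (Chan et al., 2022).

For a Frobenius-regularised variant, Wang et al. (2024) proved that every critical point is a local maximiser or a strict saddle. Wang et al. (2026) added an error bound near the local maximisers of that variant. The work closest to ours is Anonymous (2026), which treats the unit-norm problem itself. Its Theorem 1 shows that a nonorthogonal critical point with rank-deficient features is a strict saddle. Its Corollary 1 draws the same conclusion when the class ranks sum to at most the dimension. Both proofs rotate one class into an unused direction. That paper also settles the landscape for rank-one classes, but not for classes of higher rank that are forced to overlap.

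These guarantees require exact ranks and exact stationarity, and an arbitrarily small perturbation can destroy both. Finite-time guarantees need a quantitative strict-saddle property (Ge et al., 2015), such as the curvature inequality of Mei et al. (2017) for low-rank semidefinite programming.

Qualitative local-to-global principles are known for related quadratic objectives. They include the frame potential (Benedetto & Fickus, 2003), the fusion frame potential when tight fusion frames exist (Needham & Shonkwiler, 2022), and squared moment maps (Kirwan, 1984; Biliotti et al., 2014). We claim no novelty for that principle. Our contribution is an inequality valid on the whole feasible set, which to our knowledge is new. Its proof combines the class rotations of Anonymous (2026) with the transversality approach to Horn's eigenvalue inequalities (Belkale, 2006; Berline et al., 2016).

- **A landscape inequality at every point.** Gradient and curvature bound the gap to the best arrangement of the given classes, for all ranks, dimensions, class sizes and precisions.
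- **Stable class separation.** At approximate second-order critical points, class overlap is nearly minimal. The two earlier strict-saddle conclusions are the zero-error cases of one estimate.
- **A finite-time guarantee and its limits.** Local ascent makes the gap small in polynomially many steps. Examples show that neither exponent in the inequality can be raised.

## 2 LANDSCAPE IN EVERY REPRESENTATION DIMENSION

### 2.1 Preliminaries

There are $K\ge2$ classes of sizes $m_k\ge1$ in dimension $d\ge2$. Put $m=\sum_km_k$, $p_k=m_k/m$ and $\alpha=d/(m\epsilon^2)$, where $\epsilon>0$ is the precision. Over matrices $Z=[Z_1,\dots,Z_K]\in\mathbb R^{d\times m}$ with unit columns, MCR² maximises

$$F(Z)=\frac12\log\det(I+\alpha S)-\sum_k\frac{p_k}2\log\det\Big(I+\frac{\alpha}{p_k}C_k\Big),\qquad C_k=Z_kZ_k^\top,\quad S=\sum_kC_k.\tag{1}$$

Unmarked norms and inner products are Frobenius. The symbols $\operatorname{grad}$ and $\operatorname{Hess}$ refer to the product of spheres. We write $r_k=\operatorname{rank}Z_k$, and $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $S$. For symmetric $H$, let $\Lambda_j(H)$ be the sum of its $j$ largest eigenvalues.

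A *reorientation* of $Z$ is a matrix $[Q_1Z_1,\dots,Q_KZ_K]$ with each $Q_k$ orthogonal. These are exactly the feasible points with the same within-class Gram matrices as $Z$. The *orientation gap* is

$$\Gamma(Z)=\max_{Q_1,\dots,Q_K}F([Q_1Z_1,\dots,Q_KZ_K])-F(Z).$$

A *class rotation* is a path $Z_k(s)=e^{s\Omega_k}Z_k$, $k=1,\dots,K$, with skew-symmetric $\Omega_k$. Its velocity is $V=[\Omega_1Z_1,\dots,\Omega_KZ_K]$. Let $\kappa(Z)$ be the least nonnegative number such that

$$\operatorname{Hess}F(Z)[V,V]\le\kappa(Z)\|V\|^2$$

for all these velocities. It is at most the positive part of the largest Hessian eigenvalue.

### 2.2 Gradient and curvature control the orientation gap

**Theorem 1 (Quantitative strict saddles without rank assumptions).** *Every feasible $Z$ satisfies*

$$\Gamma(Z)\le40\,m(1+\log d)\,\kappa(Z)+40\,d^{7/2}\sqrt m\,\|\operatorname{grad}F(Z)\|.\tag{2}$$

*If $Z$ is a critical point, then*

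$$\kappa(Z)\ge\frac{\Gamma(Z)}{10\sum_km_k(1+\log r_k)}.\tag{3}$$

Thus a critical point is a strict saddle whenever some reorientation improves it, however distant that reorientation is. No argument based on class rotations can cover more critical points, since no rotation improves a point with $\Gamma=0$.

**Corollary 1 (Local optima arrange their classes optimally).** *Suppose that $F$ has zero first derivative and nonpositive second derivative along every class rotation at $Z$. This holds, in particular, at every local maximiser of (1). If $S^\circ$ is the second-moment matrix of any reorientation, then*

$$\Lambda_j(S)\le\Lambda_j(S^\circ)\qquad(1\le j\le d).$$

*Moreover $\Gamma(Z)=0$, and $S=(m/d)I$ whenever some reorientation has this second moment.*

This extends the local-to-global conclusion of Theorem 4 in Anonymous (2026) from rank-one classes to arbitrary class spectra.

Rotating one class at a time cannot prove these results. In $d=2$, place two classes of size two on the first axis and a class of size three on the second. This point is critical, and by (18) below every single-class rotation has negative curvature. Yet turning the first two classes in opposite directions makes $S$ more nearly isotropic and increases $F$.

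**Proof roadmap.** We split the space at a gap in the spectrum of $S$. For each class, we collect the rotations that carry its energy across that gap. A linear dependence among these spaces lets several classes rotate so that their first-order effects on $S$ cancel, which produces positive curvature. Linear independence instead gives an eigenvalue inequality for all reorientations (Step 1). To make this alternative quantitative, we shift the class eigenvalues until only rotations of curvature above $\kappa$ remain. Step 2 bounds the cost of the shifts, Step 3 absorbs the errors caused by a nonzero gradient, and Step 4 sums over the gaps. Appendix A gives the details.

## 3 CLASS SEPARATION WITHOUT A RANK BUDGET

Define the normalised overlap

$$\mathcal O(Z)=\frac1{m^2}\sum_{k\ne\ell}\|Z_k^\top Z_\ell\|^2,$$

and let $\mathcal O^*(Z)$ be its minimum over reorientations. Pool the $Kd$ eigenvalues of $C_1,\dots,C_K$, and let $m\tau(Z)$ be the sum of all but the $d$ largest. Then $\tau(Z)$ is the fraction of energy that exceeds the rank budget. It vanishes exactly when $\sum_kr_k\le d$.

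**Corollary 2 (Nearly minimal overlap).** *For feasible $Z$, let $\xi$ be $4(1+\epsilon^2/d)^2$ times the right-hand side of (2). Then*

$$\mathcal O(Z)\le\mathcal O^*(Z)+\xi,\qquad \mathcal O^*(Z)\le\min\Big\{2\tau(Z),\ K\Big(\frac{\lambda_d}m+\sqrt\xi\Big)\Big\}.\tag{4}$$

At a critical point that is not a strict saddle, $\xi=0$. The case $\lambda_d=0$ of (4) then gives the strict-saddle conclusion of Theorem 1 in Anonymous (2026), and the case $\tau=0$ gives Corollary 1 there. Unlike those statements, (4) remains informative when the gradient is nonzero and every class has full rank.

## 4 A GUARANTEE FOR OPTIMISATION AND ITS LIMITS

The standard scheme of gradient and curvature steps (Boumal et al., 2019) turns Theorem 1 into a finite-time result. The scheme runs on the full problem (1), so the within-class geometry may change along the way.

**Corollary 3 (Polynomially many ascent steps).** *Let $\nu>0$. From any feasible start, the ascent method of Appendix C stops after a number of steps polynomial in $d$, $m$, $1/\epsilon$ and $1/\nu$. Its output satisfies $\Gamma(Z)\le\nu$ and $\mathcal O(Z)\le\mathcal O^*(Z)+4(1+\epsilon^2/d)^2\nu$.*

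**Proposition 1 (Sharpness).** *For every $d\ge2$ and even $m$, there are critical points with two rank-one classes for which $\Gamma/(m\kappa)\to1/8$ as $\alpha\to0$. Moreover, in a bound of the form (2) with coefficients independent of $\alpha$, neither $\kappa$ nor the gradient norm can be raised to a power greater than one.*

Hence (3) is optimal up to a constant for bounded class ranks, and the curvature coefficient in (2) is optimal up to $O(\log d)$. We do not know whether the logarithm is necessary, and we do not claim that $d^{7/2}$ is optimal.

The orientation gap cannot be replaced by the gap to the global maximum of (1). Indeed, Proposition 2 of Anonymous (2026) gives a suboptimal local maximiser, at which the right-hand side of (2) is zero.

## 5 CONCLUSION

The arrangement of classes in MCR² has a quantitatively benign landscape in every dimension and at every precision. A poor arrangement always produces a proportionally large gradient or positive curvature. Any suboptimality of a local maximiser therefore lies in its within-class Gram matrices. Finding the globally best Gram matrices is a separate problem that we do not address.

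## AI USE STATEMENT

An AI model produced the proofs and text. The proofs have not been machine-checked, and no numerical experiments were run.

## A PROOF OF THEOREM 1 AND COROLLARY 1

### A.1 Derivatives along class rotations

Put $G=\alpha(I+\alpha S)^{-1}$ and $T_k=[G,C_k]$, where $[A,B]=AB-BA$. The eigenvalues $g_i=\alpha/(1+\alpha\lambda_i)$ of $G$ are positive and nondecreasing in $i$.

The class terms of (1) are constant along a class rotation. Differentiating the remaining term at $s=0$ gives $S'=\sum_k[\Omega_k,C_k]$ and

$$F'=\frac12\sum_k\langle T_k,\Omega_k\rangle,\qquad F''=\frac12\sum_k\big\langle[G,\Omega_k],[\Omega_k,C_k]\big\rangle-\frac12\|G^{1/2}S'G^{1/2}\|^2.\tag{5}$$

The proof uses only the following condition on numbers $\kappa,\rho_1,\dots,\rho_K\ge0$:

$$\|T_k\|\le2\rho_k\ \text{ for all }k,\qquad F''\le\kappa\|V\|^2+\sum_k\rho_k\|\Omega_k\|_{\rm op}^2\ \text{ for all class rotations.}\tag{H}$$

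We write $\rho=\sum_k\rho_k$.

Let $R_k$ be the $k$th block of $\operatorname{grad}F(Z)$. Then (H) holds with

$$\kappa=\kappa(Z),\qquad\rho_k=\sqrt{m_k}\,\|R_k\|,\qquad\rho\le\sqrt m\,\|\operatorname{grad}F(Z)\|.\tag{6}$$

For the first part, rotate class $k$ alone with $\Omega_k=T_k$. This gives $\frac12\|T_k\|^2=\langle R_k,T_kZ_k\rangle\le\rho_k\|T_k\|$. The second part follows from $F''=\operatorname{Hess}F[V,V]+\sum_k\langle R_k,\Omega_k^2Z_k\rangle$.

### A.2 Step 1: independence gives an eigenvalue inequality

The next lemma is the transversality criterion for Horn inequalities, combined with the Hersch–Zwahlen principle (see Belkale, 2006; Berline et al., 2016). We prove the form that we need.

**Lemma 1.** *Let $E\subset\mathbb R^d$ have dimension $j$. For each $k$, let the symmetric matrix $H_k$ have an orthonormal eigenbasis consisting of vectors $u_{ka}\in E$ and $v_{kb}\in E^\perp$, with eigenvalues $x_{ka}$ and $y_{kb}$. Put*

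$$N_k=\operatorname{span}\{v_{kb}u_{ka}^\top:x_{ka}>y_{kb}\}.$$

*If the sum $N_1+\dots+N_K$ is direct, then for all orthogonal $Q_1,\dots,Q_K$,*

$$\Lambda_j\Big(\sum_kQ_kH_kQ_k^\top\Big)\ge\sum_{k,a}x_{ka}.$$

*Proof.* Complexify all spaces, which preserves directness. Write $\Pi_W$ for the orthogonal projector onto a subspace $W$. Let $W_k(s)$ be the sum of the eigenspaces of $H_k$ with eigenvalue greater than $s$. Let $\mathfrak p$ be the algebra of matrices preserving $E$, and $\mathfrak b_k$ the algebra of matrices preserving every $W_k(s)$. In the eigenbasis of $H_k$, the space $\mathfrak p+\mathfrak b_k$ is spanned by all matrix units except those defining $N_k$. Hence $(\mathfrak p+\mathfrak b_k)^\perp=N_k$.

Consider the polynomial map

$$(U,P_1,\dots,P_K,B_1,\dots,B_K)\mapsto(UP_kB_k)_{k=1}^K$$

on invertible $U\in\mathbb C^{d\times d}$, $P_k\in\mathfrak p$ and $B_k\in\mathfrak b_k$. Its derivative at the identity matrices is $(\dot U+\dot P_k+\dot B_k)_k$. A tuple $(Y_k)$ orthogonal to the range of this derivative has $Y_k\in N_k$ and $\sum_kY_k=0$, so it is zero. The derivative is therefore onto, and the image of the map has nonempty interior.

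By Chevalley's theorem, the image of a Zariski-open set under a complex polynomial map is constructible. A constructible set with nonempty interior contains a nonempty Zariski-open set. Our image is thus dense in $(\mathbb C^{d\times d})^K$ in the Euclidean topology.

Take $A_k=UP_kB_k$ in the image, and put $E'=UE$. Then $A_k^{-1}E'=B_k^{-1}E$, which meets $W_k(s)$ in dimension $\#\{a:x_{ka}>s\}$. By the Courant–Fischer theorem, the compression of $H_k$ to this subspace has at least that many eigenvalues above $s$, for every $s$. Consequently

$$\operatorname{tr}\big(H_k\Pi_{A_k^{-1}E'}\big)\ge\sum_ax_{ka}.$$

Let $(A_k)$ tend to $(Q_k)$, and pass to a subsequence along which $E'$ converges in the Grassmannian to some $E''$. In the limit, $\operatorname{tr}(Q_kH_kQ_k^\top\Pi_{E''})\ge\sum_ax_{ka}$. Sum over $k$ and use Ky Fan's inequality $\operatorname{tr}(H\Pi_{E''})\le\Lambda_j(H)$. □

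### A.3 Step 2: weights with logarithmic cost

**Lemma 2.** *Let $h_1<\dots<h_n$, and let $w_1,\dots,w_n>0$ have sum $\sigma$. There are step functions $\varphi_1,\dots,\varphi_n\ge0$ on $\mathbb R$ such that*

$$\max\{\varphi_a(t),\varphi_b(t)\}\ge\frac1{h_b-h_a}\quad\text{if }h_a<t<h_b,\qquad\int\sum_aw_a\varphi_a(t)\,dt\le2\sigma(1+\log n).$$

*Proof.* For $n=1$ take $\varphi_1=0$. Otherwise put $\sigma_i=w_1+\dots+w_i$, with $\sigma_0=0$. For $1\le j<n$ and $s>0$, define

$$\ell_j(s)=\sum_{1\le i<n,\ |\sigma_i-\sigma_j|<s}(h_{i+1}-h_i).$$

This is positive and nondecreasing in $s$. For $t\in[h_j,h_{j+1})$ set $\varphi_a(t)=1/\ell_j(s_a)$, where $s_a=\sigma_j-\sigma_{a-1}$ if $a\le j$ and $s_a=\sigma_a-\sigma_j$ if $a>j$. Set $\varphi_a=0$ outside $[h_1,h_n)$.

If $a\le j<b$, only indices $a\le i<b$ contribute to $\ell_j(\min\{s_a,s_b\})$. That quantity is thus at most $h_b-h_a$, which proves the first claim.

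Since $1/\ell_j$ is nonincreasing, on $[h_j,h_{j+1})$ we have

$$\sum_aw_a\varphi_a\le\int_0^{\sigma_j}\frac{ds}{\ell_j(s)}+\int_0^{\sigma-\sigma_j}\frac{ds}{\ell_j(s)}\le2\int_0^{\sigma/2}\frac{ds}{\ell_j(s)}.$$

Fix $s$ and cover $(0,\sigma]$ by $\lceil\sigma/s\rceil$ half-open intervals of length $s$. The indices $j$ whose $\sigma_j$ lie in one interval contribute at most $1$ to $\sum_j(h_{j+1}-h_j)/\ell_j(s)$. This sum is therefore at most $\min\{n,1+\sigma/s\}$. Finally,

$$\int_0^{\sigma/2}\min\{n,1+\sigma/s\}\,ds\le\sigma+\frac\sigma2+\sigma\log\frac n2\le\sigma(1+\log n).\qquad\square$$

### A.4 Step 3: the estimate at one spectral gap

Let $h_{k1}<\dots<h_{kn_k}$ be the distinct eigenvalues of $G$ whose spectral projectors $\Pi$ satisfy $\operatorname{tr}(C_k\Pi)>0$. Call these traces $w_{kl}$, so that $\sum_lw_{kl}=m_k$. Let $\varphi_{kl}$ be the functions given by Lemma 2. Define

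$$M=\sum_km_k(1+\log n_k),\qquad\Psi(t)=\sum_i\lambda_i\mathbf 1\{0<t-g_i<4\kappa\}+8\kappa\sum_{k,l}w_{kl}\varphi_{kl}(t).$$

Then

$$\int\Psi\le4\kappa m+16\kappa M\le20\kappa M.\tag{7}$$

**Lemma 3.** *Assume (H). Let $S^\circ=\sum_kQ_kC_kQ_k^\top$ with orthogonal $Q_k$, and put*

$$\delta_j=\Lambda_j(S)-\Lambda_j(S^\circ),\qquad\Delta_j=g_{j+1}-g_j,\qquad\omega_j=\Delta_j/g_{j+1}.$$

*Whenever $\Delta_j>0$,*

$$\Delta_j\delta_j\le\int_{g_j}^{g_{j+1}}\Psi(t)\,dt+27d^2\rho+\frac{72d^3\rho^2}{\omega_j^2}.\tag{8}$$

*Proof.* Write $\Delta=\Delta_j$ and $\omega=\omega_j$, and fix $t\in(g_j,g_{j+1})$. Use coordinates in which $G=\operatorname{diag}(g_1,\dots,g_d)$, and let $E$ be the span of the first $j$ coordinate vectors.

**Clustering the spectrum.** Divide $\{1,\dots,d\}$ into consecutive clusters by cutting wherever $g_{i+1}-g_i\ge\Delta/d$. In particular, there is a cut after $j$. The widths of the clusters, measured by the values $g_i$, sum to less than $\Delta$.

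Write $C_k=\widetilde C_k+D_k$, where $\widetilde C_k\succeq0$ consists of the diagonal cluster blocks. Define $\widehat D_k$ by

$$(\widehat D_k)_{il}=\Big(1+\frac{|g_i-g_l|}\Delta\Big)|(D_k)_{il}|.$$

Between different clusters, $(D_k)_{il}=(T_k)_{il}/(g_i-g_l)$ and $|g_i-g_l|\ge\Delta/d$. Hence

$$\|D_k\|\le\|\widehat D_k\|\le\frac{d+1}\Delta\|T_k\|\le\eta_k,\qquad\text{where }\eta_k=\frac{3d\rho_k}\Delta.\tag{9}$$

Set $\zeta_k=(4+12d\rho/\omega^2)\eta_k$.

**Shifting the class eigenvalues.** Fix $k$ and diagonalise each cluster block of $\widetilde C_k$. This gives eigenvectors $u_a\in E$ and $v_b\in E^\perp$ with eigenvalues $c_a,c_b\ge0$.

For a cluster $J$, let $\varphi_J$ be the least value $\varphi_{kl}(t)$ among those $l$ for which $h_{kl}$ is an eigenvalue in $J$. If there is no such $l$, then $\widetilde C_k$ vanishes on $J$, and we set $\varphi_J=0$. Call a cluster $J\subset\{1,\dots,j\}$ *close* if $g_{j+1}-\max_{i\in J}g_i<2\kappa$. For $u_a$ in cluster $J$ and $v_b$ in cluster $J'$, define

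$$x_a=\begin{cases}0&\text{if }J\text{ is close},\\[2pt] \dfrac{c_a}{1+8\kappa\varphi_J}-2\zeta_k&\text{otherwise},\end{cases}\qquad y_b=(1+8\kappa\varphi_{J'})c_b.$$

Let $H_k$ have these eigenvectors and the eigenvalues $x_a,y_b$. Let $N_k$ be as in Lemma 1.

If $J$ is close, then $\Delta<2\kappa$, so $0<t-g_i<4\kappa$ for every $i\in J$. The close clusters thus have total energy at most the first term of $\Psi(t)$. Also, the trace of $\widetilde C_k$ on any cluster is the sum of the $w_{kl}$ belonging to it. Summing the shifts gives

$$\sum_k\Big(\sum_a(c_a-x_a)+\sum_b(y_b-c_b)\Big)\le\Psi(t)+2d\sum_k\zeta_k.\tag{10}$$

Let $\gamma_{ab}=\min_{l\in J'}g_l-\max_{i\in J}g_i$. We claim that

$$x_a>y_b\quad\Longrightarrow\quad\gamma_{ab}\ge\max\{\Delta,2\kappa\}\ \text{ and }\ \gamma_{ab}(c_a-c_b-\zeta_k)>\kappa(c_a+c_b).\tag{11}$$

Indeed, $x_a>y_b\ge0$ implies that $c_a>0$ and that $J$ is not close. This gives the first assertion, so $\theta=\kappa/\gamma_{ab}\le1/2$. If $c_b>0$, Lemma 2 and the bound on cluster widths give

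$$\max\{\varphi_J,\varphi_{J'}\}\ge\frac1{\gamma_{ab}+\Delta}\ge\frac1{2\gamma_{ab}}.$$

Whether or not $c_b=0$, it follows that $c_a>(1+4\theta)c_b+2\zeta_k$. Multiplying by $1-\theta$ yields $(1-\theta)c_a>(1+\theta)c_b+\zeta_k$, which is the second assertion.

**A dependence would contradict (H).** Suppose that $Y_k\in N_k$ are not all zero and $\sum_kY_k=0$. On the space of matrices $X=\Pi_{E^\perp}X\Pi_E$, define the self-adjoint operators

$$\mathcal GX=GX-XG,\qquad\mathcal C_kX=X\widetilde C_k-\widetilde C_kX.$$

Let $\mathcal G_0$ multiply each cluster block of $X$ by the distance $\gamma$ between its two clusters. Then $\mathcal G\succeq\mathcal G_0$, and $\mathcal G_0$ commutes with every $\mathcal C_k$.

The operator $\mathcal C_k$ multiplies $v_bu_a^\top$ by $c_a-c_b$, so by (11) it is invertible on $N_k$. Choose $X_k\in N_k$ with $\mathcal C_kX_k=Y_k$. Put $\Omega_k=X_k-X_k^\top$ and $q_k=\langle\mathcal GX_k,X_k\rangle$. Since $[\Omega_k,\widetilde C_k]=Y_k+Y_k^\top$, we have

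$$S'=\sum_k[\Omega_k,D_k],\qquad q_k\ge\max\{\Delta,2\kappa\}\|X_k\|^2.\tag{12}$$

Formula (5) becomes

$$F''=\sum_k\langle\mathcal GX_k,\mathcal C_kX_k\rangle+\sum_k\langle\mathcal GX_k,X_kD_k-D_kX_k\rangle-\frac12\|G^{1/2}S'G^{1/2}\|^2.\tag{13}$$

We estimate the three terms in turn.

*First term.* Any positive semidefinite operators $\mathcal A,\mathcal B$ satisfy

$$\langle\mathcal AX,\mathcal BX\rangle\ge-\tfrac12\|[\mathcal A,\mathcal B]\|\,\|X\|^2.$$

To see this, diagonalise $\mathcal B$, with eigenvalues $\mu_i$. The entries of $\frac12(\mathcal{AB}+\mathcal{BA})-\mathcal B^{1/2}\mathcal A\mathcal B^{1/2}$ are $\frac12(\sqrt{\mu_i}-\sqrt{\mu_l})^2\mathcal A_{il}$. Their moduli are at most $\frac12|\mu_i-\mu_l||\mathcal A_{il}|$, and $\mathcal B^{1/2}\mathcal A\mathcal B^{1/2}\succeq0$.

Apply this on $N_k$, with $\mathcal A$ the compression of $\mathcal G-\mathcal G_0$ and $\mathcal B=\mathcal C_k-\zeta_k$. The latter is positive on $N_k$ by (11). Because $N_k$ is invariant under $\mathcal C_k$, the commutator $[\mathcal A,\mathcal B]$ is a compression of

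$$[\mathcal G,\mathcal C_k]:X\mapsto X\widetilde T_k-\widetilde T_kX,$$

where $\widetilde T_k$ consists of the diagonal cluster blocks of $T_k$. This operator has Frobenius norm at most

$$\sqrt{d-j}\,\|\widetilde T_k\Pi_E\|+\sqrt j\,\|\widetilde T_k\Pi_{E^\perp}\|\le\sqrt d\,\|T_k\|\le2\sqrt d\,\rho_k.$$

Next, if $X_k\ne0$, then (11), (9) and (12) give

$$\langle\mathcal G_0X_k,\mathcal BX_k\rangle>\kappa\sum_{a,b}(c_a+c_b)(v_b^\top X_ku_a)^2=\kappa\operatorname{tr}(\Omega_k\widetilde C_k\Omega_k^\top)\ge\kappa\|\Omega_kZ_k\|^2-\eta_kq_k.$$

Now use $\langle\mathcal GX_k,\mathcal C_kX_k\rangle=\zeta_kq_k+\langle\mathcal G_0X_k,\mathcal BX_k\rangle+\langle\mathcal AX_k,\mathcal BX_k\rangle$. We have $\|\Omega_k\|_{\rm op}\le\|X_k\|$ and $(1+\sqrt d)\rho_k\|X_k\|^2\le\eta_kq_k$. Therefore, for $X_k\ne0$,

$$\langle\mathcal GX_k,\mathcal C_kX_k\rangle>\kappa\|\Omega_kZ_k\|^2+\rho_k\|\Omega_k\|_{\rm op}^2+(\zeta_k-2\eta_k)q_k.\tag{14}$$

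*Second term.* Let $\widehat X_k$ have entries $\sqrt{g_l-g_i}\,|(X_k)_{li}|$ for $i\le j<l$, and zeros elsewhere. Then $\|\widehat X_k\|^2=q_k$. For $i,i'\le j<l$,

$$\frac{g_l-g_i}{g_l-g_{i'}}\le1+\frac{|g_i-g_{i'}|}\Delta,$$

and the analogous bound holds when $l$ varies. Entrywise comparison gives

$$|\langle\mathcal GX_k,X_kD_k-D_kX_k\rangle|\le\langle\widehat X_k,\widehat X_k\widehat D_k+\widehat D_k\widehat X_k\rangle\le2\eta_kq_k.\tag{15}$$

*Third term.* Let $\bar G=\operatorname{diag}(\bar g_i)$ with $\bar g_i=\max\{g_i,g_{j+1}\}$. Replacing $G$ by $\bar G$ can only increase the norm in (13). Since $\bar g_l/\bar g_i\le1+|g_l-g_i|/\Delta$, (9) gives $\|\bar G^{-1/2}D_k\bar G^{1/2}\|\le\eta_k$. Since $g_l-g_i\ge\omega g_l$ for $i\le j<l$,

$$\|\bar G^{1/2}\Omega_k\bar G^{1/2}\|^2=2g_{j+1}\sum_{i\le j<l}g_l(X_k)_{li}^2\le\frac{2\Delta q_k}{\omega^2}.$$

By (12), $S'=\sum_k\big(\Omega_kD_k+(\Omega_kD_k)^\top\big)$. The triangle and Cauchy–Schwarz inequalities then yield

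$$\frac12\|G^{1/2}S'G^{1/2}\|^2\le\frac{4\Delta}{\omega^2}\Big(\sum_k\eta_k\sqrt{q_k}\Big)^2\le\frac{12d\rho}{\omega^2}\sum_k\eta_kq_k.\tag{16}$$

Insert (14)–(16) into (13). The multiples of $q_k$ cancel by the choice of $\zeta_k$. At least one $X_k$ is nonzero, so $F''>\kappa\|V\|^2+\sum_k\rho_k\|\Omega_k\|_{\rm op}^2$. This contradicts (H), and the sum of the $N_k$ is therefore direct.

**Applying Step 1.** The function $\Lambda_j$ is subadditive and is bounded by the sum of the positive eigenvalues. Since $H_k=C_k-D_k+(H_k-\widetilde C_k)$, Lemma 1 gives

$$\sum_k\sum_ax_a\le\Lambda_j\Big(\sum_kQ_kH_kQ_k^\top\Big)\le\Lambda_j(S^\circ)+\sqrt d\sum_k\eta_k+\sum_k\sum_b(y_b-c_b).$$

On the other hand, $\sum_k\sum_ac_a=\operatorname{tr}(S\Pi_E)=\Lambda_j(S)$. By (10),

$$\delta_j\le\Psi(t)+2d\sum_k\zeta_k+\sqrt d\sum_k\eta_k\le\Psi(t)+\frac1\Delta\Big(27d^2\rho+\frac{72d^3\rho^2}{\omega^2}\Big).$$

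Integrating over $t\in(g_j,g_{j+1})$ proves (8). □

### A.5 Step 4: summing over the gaps

*Proof of Corollary 1.* By (5), the hypothesis is (H) with $\kappa=\rho=0$. Lemma 3 gives $\delta_j\le0$ whenever $\lambda_j>\lambda_{j+1}$, and $\delta_0=\delta_d=0$. Between consecutive indices of these kinds, $\Lambda_j(S)$ is linear in $j$ and $\Lambda_j(S^\circ)$ is concave. Thus $\delta_j$ is convex there, and $\delta_j\le0$ for all $j$.

The spectrum of $S$ is therefore majorised by that of $S^\circ$. Concavity of $x\mapsto\log(1+\alpha x)$ gives $\Gamma(Z)=0$. If $S^\circ=(m/d)I$, then $\lambda_1\le m/d$, which forces $S=(m/d)I$. □

*Proof of Theorem 1.* Use the values (6) in (H). Let $Z^*$ maximise $F$ over the reorientations of $Z$, and mark its quantities with a star. Take $S^\circ=S^*$ in Lemma 3. Corollary 1 applies at $Z^*$, so now every $\delta_j\ge0$.

Put $\beta_i=(1+\alpha\lambda_i^*)/(1+\alpha\lambda_i)$. Summation by parts gives

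$$L:=\sum_i(\beta_i-1)=\sum_{j<d}\Delta_j\delta_j,\qquad\sum_i(1-\beta_i^{-1})=\sum_{j<d}(g_{j+1}^*-g_j^*)\delta_j\ge0.$$

By Jensen's inequality and the bound $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$,

$$2\Gamma(Z)=\sum_i\log\beta_i\le d\log\Big(1+\frac Ld\Big)\le\bar L\le L,\qquad\text{where }\bar L=\frac L{\sqrt{1+L/d}}.\tag{17}$$

Suppose first that $Z$ is critical, so $\rho=0$. Summing (8) and using (7) gives $L\le20\kappa M$. Each $C_k$ commutes with $G$, so $n_k\le r_k$. Together with (17), this proves (3).

For general $Z$, we may assume $L>0$. Subtracting the two summation identities shows that $\sum_i(\beta_i-1)^2/\beta_i\le L$. As $\sum_i\beta_i=d+L$, Cauchy–Schwarz gives $\sum_i|\beta_i-1|\le\sqrt{L(d+L)}$. Since $\delta_j=\sum_{i>j}(\beta_i-1)/g_i$, we obtain

$$\Delta_j\delta_j\le\omega_j\sqrt{L(d+L)}.$$

The indices with $\omega_j<\frac1{2d}\sqrt{L/(d+L)}$ therefore contribute at most $L/2$ to $L$. Apply (8) to the other indices:

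$$\frac L2\le20\kappa M+27d^3\rho+288d^6\rho^2\,\frac{d+L}L=20\kappa M+27d^3\rho+\frac{288d^7\rho^2}{\bar L^2}\,L.$$

If $\bar L\ge34d^{7/2}\rho$, the last term is at most $L/4$, and so $\Gamma\le L/2\le40\kappa M+54d^3\rho$. Otherwise (17) gives $\Gamma\le17d^{7/2}\rho$. Both cases imply (2), by (6) and the bounds $M\le m(1+\log d)$ and $54\le40\sqrt d$. □

## B PROOF OF COROLLARY 2

Keep the notation of Appendix A.5, and regard the ordered spectra $\lambda,\lambda^*$ as vectors. We have $m^2\mathcal O(Z)=\|\lambda\|^2-\sum_k\|C_k\|^2$, and the last sum is unchanged by reorientation. Corollary 1 at $Z^*$ thus shows that $\mathcal O^*(Z)=\mathcal O(Z^*)$.

The function $\log(1+\alpha x)+\alpha^2x^2/(2(1+\alpha m)^2)$ is concave on $[0,m]$, and $\lambda$ majorises $\lambda^*$. Hence

$$\|\lambda\|^2-\|\lambda^*\|^2\le4(m+1/\alpha)^2\,\Gamma(Z)\le m^2\xi,$$

where we used $\alpha m=d/\epsilon^2$. This is the first inequality in (4).

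Next, reorient the classes so that the eigenvectors of the $d$ largest pooled eigenvalues are mutually orthogonal. Split each reoriented class matrix as $C_k=C_k^{\rm top}+C_k^{\rm rest}$ accordingly. Then

$$\sum_{k\ne\ell}\operatorname{tr}(C_kC_\ell)=\sum_{k\ne\ell}\big(\operatorname{tr}(C_k^{\rm rest}C_\ell)+\operatorname{tr}(C_k^{\rm top}C_\ell^{\rm rest})\big)\le2m^2\tau(Z).$$

This proves $\mathcal O^*\le2\tau$.

For the last bound, we adapt the plane rotation of Anonymous (2026). If $C_k$ commutes with $S$, take orthonormal common eigenvectors $u,v$, and denote the eigenvalues of $C_k$, $S$ and $G$ on them by $c$, $\lambda$ and $g$ with subscripts. Rotating class $k$ alone with $\Omega_k=vu^\top-uv^\top$ gives, by (5),

$$F''=g_ug_v\,(c_u-c_v)\big((\lambda_u-c_u)-(\lambda_v-c_v)\big).\tag{18}$$

At $Z^*$ these matrices commute and (18) is nonpositive. Choose $v$ in a common eigenbasis with $\lambda_v=\lambda_d^*$. Every vector $u$ of that basis then satisfies $\min\{c_u,\lambda_u-c_u\}\le\lambda_d^*$, and hence $c_u(\lambda_u-c_u)\le\lambda_d^*\lambda_u$. Summing over $u$ and $k$ gives $\mathcal O^*\le K\lambda_d^*/m$.

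Finally, $\langle\lambda^*,\lambda-\lambda^*\rangle=\sum_{j<d}(\lambda_j^*-\lambda_{j+1}^*)\delta_j\ge0$. It follows that $\|\lambda-\lambda^*\|^2\le\|\lambda\|^2-\|\lambda^*\|^2\le m^2\xi$. Thus $\lambda_d^*\le\lambda_d+m\sqrt\xi$, which completes (4). □

## C PROOF OF COROLLARY 3

Along a unit-speed geodesic in the product of spheres, $\|Z\|=\sqrt m$ and the first three derivatives of $Z$ have norm at most one. Each matrix inside a determinant in (1) has an inverse of operator norm at most one, and its first three derivatives have nuclear norm $O(\alpha m^{3/2})$. Since $\sum_kp_k=1$, the second and third derivatives of $F$ are bounded in modulus by $B=c\,(1+\alpha m)^3m^{3/2}$, for an absolute constant $c$.

Put $\nu_1=\nu/(80d^{7/2}\sqrt m)$ and $\nu_2=\nu/(80m(1+\log d))$. Repeat the following steps, whose gains follow from Taylor's theorem.

1. If $\|\operatorname{grad}F\|>\nu_1$, move a geodesic distance $\nu_1/B$ along the gradient. This gains at least $\nu_1^2/(2B)$.
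2. Otherwise, if $\kappa(Z)>\nu_2$, choose a unit velocity attaining $\kappa(Z)$, with its sign chosen so that the first derivative is nonnegative. Move a geodesic distance $2\nu_2/B$ along it. This gains at least $2\nu_2^3/(3B^2)$.
3. Otherwise stop.

Concavity of $\log\det$ gives $F\ge0$, while $F\le\alpha m/2=d/(2\epsilon^2)$. The number of steps is therefore at most

$$\frac d{2\epsilon^2}\max\Big\{\frac{2B}{\nu_1^2},\ \frac{3B^2}{2\nu_2^3}\Big\}.$$

On termination, the right-hand side of (2) is at most $\nu$. Theorem 1 and Corollary 2 give the two claims. □

## D PROOF OF PROPOSITION 1

Take two classes of size $m/2$, with every sample equal to $e_1$. The three matrices inside the determinants in (1) coincide, so the Euclidean gradient vanishes. The best reorientation makes the classes orthogonal, and hence

$$\Gamma=\frac12\log\Big(1+\frac{\alpha^2m^2}{4(1+\alpha m)}\Big).$$

Every rotation velocity is generated by $\Omega_k=v_ke_1^\top-e_1v_k^\top$ with $v_k\perp e_1$. By (5),

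$$F''=\frac{\alpha^2m}{1+\alpha m}\|V\|^2-\frac12\|G^{1/2}S'G^{1/2}\|^2,$$

and $S'=0$ when $v_1=-v_2$. Thus $\kappa=\alpha^2m/(1+\alpha m)$, and $\Gamma/(m\kappa)\to1/8$ as $\alpha\to0$. Both $\Gamma$ and $\kappa$ have order $\alpha^2$, which excludes a higher power of $\kappa$.

For the gradient term, take $d=m=K=2$. The feasible set is a flat torus, and $F$ depends only on the angle $\theta$ between the two samples:

$$F=\text{const}+\frac12\log\Big(1-\frac{\alpha^2}{(1+\alpha)^2}\cos^2\theta\Big).$$

At $\theta=\pi/3$, the second derivative in $\theta$ is $-\alpha^2/2+O(\alpha^3)$. Hence $\kappa=0$ for small $\alpha$. Both $\Gamma$ and the gradient norm have order $\alpha^2$, which excludes a higher power of the gradient norm. □
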